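# On the Limits of Mean Field Variational Bayes for the Beta Prime Prior in High-Dimensional Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai and Ghosh showed that the normal-beta prime posterior, with a tiny shape parameter $a$ and a fixed tail parameter $b$, contracts at a near-minimax rate in sparse regression with $p\gg n$. We show that this guarantee does not pass to their mean field variational approximation. Under their regularity conditions, for fixed $b$ and every $a$, the global variational optimum has squared prediction error at least of order $\bar p\log(p/\bar p)$, where $\bar p$ is the order of the sparse eigenvalue condition. For random sign designs this is of order $n$, so the approximation is inconsistent. For those designs, $a\le s/p$, and $s$-sparse signals of $\ell_1$ norm $o(\sqrt{n/\log(p/s)})$, we find a sharp threshold. The choice $b=\theta n\log(p/s)$ attains the minimax rate if $\theta>1$ and misses it if $\theta<1$. Finally, for normalized columns and $p\ge Cn\log n$, every fixed point of variational EM has $a\gtrsim p/n$, whatever the response.

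*Keywords and phrases:* empirical Bayes, high-dimensional data, lower bounds, posterior contraction, scale mixtures of normal distributions, variational Bayes.

## 1 Introduction

### 1.1 Background

We work with the regression model
$$y=X\beta_0+\sigma_0\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I_n),$$
where $X=[x_1,\dots,x_p]$, the vector $\beta_0$ has at most $s$ nonzero entries, and $\sigma_0$ is fixed and unknown.

Bai and Ghosh [3] gave each coefficient a normal prior whose variance has a beta prime law with parameters $(a,b)$. This is the normal-beta prime (NBP) prior. Building on Song and Liang [14], they proved near-minimax contraction when $a$ is polynomially small and $b>1$ is fixed. For computation they offered a Gibbs sampler and a mean field variational Bayes (MFVB) algorithm, each with an EM step that learns $(a,b)$. They found MFVB less accurate and pointed to local optima as one cause. A variational algorithm for this family of priors also appears in [1].

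It is natural to ask whether their theorem extends to the MFVB solution. Such extensions are known for spike-and-slab priors [12] and for Student-$t$ priors with a small scale [2]. See [18] for general theory, including a variational posterior that behaves like the lasso.

On the negative side, Neville, Ormerod and Wand [8] showed that dependence among auxiliary variables can make MFVB perform poorly for shrinkage priors. Shervashidze and Bach [13] observed numerically that variational methods can overestimate a prior scale. Sparse Bayesian learning [16] retains a variable once its standardized score exceeds one [7], and Yee and Atchadé [17] added thresholding to obtain rates for orthogonal designs. We know of no rate, upper or lower, for the MFVB approximation of [3] when $p\gg n$.

Our contributions are as follows.

- Under the conditions of [3] and with $b$ fixed, the *global* MFVB optimum misses the minimax prediction rate for every admissible design, every admissible signal and every $a$. For random sign designs it is inconsistent.
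- For $a\le s/p$ and signals of moderate $\ell_1$ norm, taking $b$ slightly above $n\log(p/s)$ yields the exact minimax rate. The constant is sharp for random sign designs. No deterministic choice of $(a,b)$ works over the whole signal class of [3].
- For normalized columns and $p\ge Cn\log n$, variational EM has no fixed point with a sparse prior, for any response vector.

### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean norm, $S$ for the support of $\beta_0$, $z_-=\max(-z,0)$, and $\psi$ for the digamma function. The gamma law with shape $a$ and rate $d$ is $\mathcal G(a,d)$. The constant $C$ may change from line to line. Limits are taken as $n\to\infty$, and "with high probability" means with probability tending to one.

## 2 The NBP Model and Its Mean Field Approximation

Fix $c,d>0$ and put $N=n+2c$. The NBP prior is
$$\beta_j\mid\lambda,\eta,\sigma^2\sim\mathcal N(0,\sigma^2\lambda_j/\eta_j),\quad \lambda_j\sim\mathcal G(a,1),\quad\eta_j\sim\mathcal G(b,1),\quad\sigma^{-2}\sim\mathcal G(c,d).$$
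MFVB maximizes the evidence lower bound (ELBO) over product laws $q(\beta)q(\lambda)q(\eta)q(\sigma^2)$. With expectations taken under $q$, define
$$u_j=1/E\lambda_j^{-1},\quad r_j=E\eta_j,\quad w_j=u_j/r_j,\quad \tau=E\sigma^{-2},\quad W=\operatorname{diag}(w_j).$$
The optimal factors, each given the other three, are
$$
\begin{aligned}
q(\beta)&=\mathcal N(\mu,\Sigma),\quad \Sigma=\tau^{-1}(X^\top X+W^{-1})^{-1},\quad \mu=\tau\Sigma X^\top y,\\
q(\lambda_j)&\propto\lambda_j^{a-3/2}\exp\{-\lambda_j-\chi_j/(2\lambda_j)\},\quad \chi_j=\tau r_jE\beta_j^2,\\
q(\eta_j)&=\mathcal G\big(b+\tfrac12,\ 1+\tau E\beta_j^2/(2u_j)\big),\\
q(\sigma^{-2})&=\mathcal G\Big(\tfrac{N+p}2,\ d+\tfrac12E\|y-X\beta\|^2+\tfrac12\textstyle\sum_jE\beta_j^2/w_j\Big).
\end{aligned}\tag{2.1}
$$
The formula for $\Sigma$ printed in [3] has $E\sigma^2$ in place of $\tau^{-1}$, a difference of a factor $1+O(1/p)$. We use the exact update.

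A *fixed point* is a solution of (2.1). An *optimum* is a global maximizer of the ELBO. Optima exist (Lemma A.2) and are fixed points. We write $Q=q(\beta)$, $\hat\sigma^2=1/\tau$ and $\hat\varepsilon=y-X\mu$.

**Proposition 2.1.** *Suppose $\|x_j\|^2\le n$ for all $j$, and put $\ell=(2b+1)/n$. For every $y$ and every $a>0$, every optimum satisfies*
$$\|X^\top\hat\varepsilon\|_\infty\le\hat\sigma\sqrt n\,(1+\ell^{1/3})^{3/2}.$$

*Proof.* See Appendix A.2.

For fixed $b$, no standardized residual correlation can exceed $1+o(1)$. Pure noise produces much larger ones, so the fit must absorb noise.

The bound does not involve $a$. Informally, the exact posterior charges about $\log(1/a)$ for each large coefficient. The mean field approximation charges this amount for every coefficient, large or small, so the charge does not affect the fit.

## 3 Contraction Rates Under the Mean Field Approximation

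### 3.1 Preliminaries

**Regularity conditions.** The following are implied by the assumptions of Theorem 3.1 in [3].

- **(A1)** $\|x_j\|^2\le n$ for all $j$.
- **(A2)** $p/n\to\infty$.
- **(A3)** There are a constant $t_0\in(0,1]$ and integers $\bar p$ with $\bar p/s\to\infty$ such that $\|Xh\|^2\ge nt_0\|h\|^2$ whenever $\|h\|_0\le\bar p$.
- **(A4)** $\|\beta_0\|_0\le s$, where $s\ge1$ and $s\log p=o(n)$.
- **(A5)** $\log(1+\|\beta_0\|_\infty)=O(\log p)$.

Note that $\bar p\le n$. The benchmark for squared prediction error is the minimax rate $s\log(p/s)$ [11]. For $a=p^{-5}$ and fixed $b>1$, for example, the exact posterior attains $s\log p$ under the assumptions of [3].

A *random sign design* has independent uniform $\pm1$ entries. Assume (A2) and (A4). For each fixed $t_0<1$, such a design satisfies (A1) and (A3) with high probability, with $\bar p\asymp n/\log(p/n)$ [4]. In that case $\bar p\log(p/\bar p)\asymp n$.

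### 3.2 A Lower Bound for Every Shape Parameter

**Theorem 3.1.** *Assume (A1)–(A5). Fix $\kappa\in(0,1)$ and let $k=k_n$ be integers with $1\le k\le\bar p/2$. Suppose that $b_n\le(1-\kappa)t_0\,n\log(p/k)$ and*
$$\min\big\{(b_n+1)s\log p,\ \sqrt{b_n+1}\,\|\beta_0\|_1\big\}=o(n).\tag{3.1}$$
*Put $\Delta=\kappa^3t_0\sigma_0^2\,k\log(p/k)/800$. With high probability, simultaneously for all $a>0$, all $b\le b_n$ and all optima,*
$$\|X(\mu-\beta_0)\|^2\ge4\Delta,\qquad Q\big(\|X(\beta-\beta_0)\|^2\ge\Delta\big)\ge1-o(1).$$

*Proof.* See Appendix A.2.

If $b$ is fixed, (3.1) follows from (A4), and we may take $k=\lfloor\bar p/2\rfloor$. The error is then at least of order $\bar p\log(p/\bar p)$. This is always of larger order than $s\log(p/s)$. It is also of larger order than $s\log p$ when $p\ge n^{1+\gamma}$ for some $\gamma>0$.

For random sign designs the error is at least of order $n$. The variational posterior is then inconsistent for prediction, even at hyperparameters where the exact posterior is near minimax. Since the theorem is uniform in $a$, it also covers any data-driven choice of $a$.

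### 3.3 A Sharp Threshold for the Tail Parameter

**Theorem 3.2.** *Assume (A1)–(A5) and fix $\kappa>0$. Suppose that*
$$a\le s/p,\qquad b\ge(1+\kappa)\,n\log(p/s),\qquad\sqrt b\,\|\beta_0\|_1=o(n).$$
*Then, uniformly over optima, $\hat\sigma\to\sigma_0$ in probability and*
$$E_Q\|X(\beta-\beta_0)\|^2+n\,E_Q\|\beta-\beta_0\|^2=O_P(sb/n).$$

*Proof.* See Appendix A.3.

Take $a\le s/p$, $b=\theta n\log(p/s)$ and $\|\beta_0\|_1=o(\sqrt{n/\log(p/s)})$.

- If $\theta>1$, Theorem 3.2 gives the minimax rate $s\log(p/s)$.
- If $\theta<t_0$, Theorem 3.1 with $k/s\to\infty$ slowly gives an error of larger order.

For random sign designs $t_0$ can be taken arbitrarily close to one, so the transition occurs exactly at $\theta=1$. If $s$ is unknown, the choice $a=1/p$, $b=2n\log p$ gives the rate $s\log p$ when $\|\beta_0\|_1=o(\sqrt{n/\log p})$.

The threshold corresponds to the critical lasso penalty identified by Bellec [5]; see also [6]. Our lower bound adapts his noise barrier argument. His results concern convex penalties, whereas the present objective is nonconvex and involves the unknown variance and a log-determinant. Lemma A.3 bridges this gap.

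Some restriction on the size of the signal is unavoidable.

**Theorem 3.3.** *Assume (A1)–(A3). For any deterministic positive sequences $(a_n,b_n)$ there are vectors $\beta_0$ with $\|\beta_0\|_0\le1$ and $\|\beta_0\|_\infty\le p^3$ such that, with high probability, every optimum satisfies*
$$\|X(\mu-\beta_0)\|^2\gtrsim\bar p\log(p/\bar p).$$

*Proof.* See Appendix A.4.

## 4 Empirical Bayes Estimation of Hyperparameters

The variational EM algorithm of [3] alternates (2.1) with an M-step. The new shape parameter $a^+$ solves
$$\psi(a^+)=\frac1p\sum_{j=1}^pE\log\lambda_j .$$
Theorem 4.1 of [3] shows that $a^+>0$. The next result shows that the algorithm cannot settle at a small value of $a$. It is deterministic, and it applies to all fixed points.

**Theorem 4.1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that (A1) holds, $n\ge2$ and $p\ge C_0n\log n$. Let $y$ and $b>0$ be arbitrary, and consider any fixed point of (2.1).*

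*(i) If $a\le c_0p/n$, then $a^+>a$. Hence every fixed point of variational EM has $a>c_0p/n$.*

*(ii) If $a>c_0p/n$, then for every $\beta_0\in\mathbb R^p$,*
$$E_Q\|\beta-\beta_0\|^2\ge\min\left\{\frac{c_1p^2}{n^3},\ \frac{\|\beta_0\|^2}{1+C_1(n/p+n^3/p^2)}\right\},$$
*where $c_1,C_1>0$ depend only on $(c,d)$.*

*Proof.* See Appendix A.5.

The NBP density has a pole at zero only for $a\le1/2$, so in this regime variational EM never converges to a prior with a pole. If $p/n^{3/2}\to\infty$ and $\|\beta_0\|$ is bounded, its fixed points have risk at least $(1-o(1))\|\beta_0\|^2$. Asymptotically they do no better than a point mass at zero. We do not claim that such fixed points exist; the iterates may fail to converge.

## 5 Concluding Remarks and Future Work

For the exact NBP posterior, sparsity is controlled by $a$. For its mean field approximation, a small $a$ is not enough, and $b$ must grow like $n\log(p/s)$. Better optimization cannot repair the approximation at fixed $b$, since our lower bound applies to the global optimum.

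Three questions remain. The results of Section 3 concern global optima, and a well-initialized local optimum might behave better. Theorem 3.2 does not provide an algorithm for finding the optimum. Finally, it would be useful to know which richer variational families inherit the rate of the exact posterior when $b$ is fixed.

## References

1. Armagan, A., Dunson, D. B. and Clyde, M. (2011). Generalized beta mixtures of Gaussians. *NIPS* 24.
2. Bai, J., Song, Q. and Cheng, G. (2020). Nearly optimal variational inference for high dimensional regression with shrinkage priors. arXiv:2010.12887.
3. Bai, R. and Ghosh, M. (2021). On the beta prime prior for scale parameters in high-dimensional Bayesian regression models. *Statist. Sinica* 31, 843–865. Theorem numbers refer to arXiv:1807.06539.
4. Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.
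5. Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.
6. Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* 46.
7. Faul, A. C. and Tipping, M. E. (2002). Analysis of sparse Bayesian learning. *NIPS* 14.
8. Neville, S. E., Ormerod, J. T. and Wand, M. P. (2014). Mean field variational Bayes for continuous sparse signal shrinkage: pitfalls and remedies. *Electron. J. Statist.* 8, 1113–1151.
9. Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probab. Theory Related Fields* 166.
10. Palmer, J., Wipf, D., Kreutz-Delgado, K. and Rao, B. (2006). Variational EM algorithms for non-Gaussian latent variable models. *NIPS* 18.
11. Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.
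12. Ray, K. and Szabó, B. (2022). Variational Bayes for high-dimensional linear regression with sparse priors. *J. Amer. Statist. Assoc.* 117.
13. Shervashidze, N. and Bach, F. (2015). Learning the structure for structured sparsity. arXiv:1503.03082.
14. Song, Q. and Liang, F. (2017). Nearly optimal Bayesian shrinkage for high dimensional regression. arXiv:1712.08964.
15. Städler, N., Bühlmann, P. and van de Geer, S. (2010). $\ell_1$-penalization for mixture regression models. *TEST* 19.
16. Tipping, M. E. (2001). Sparse Bayesian learning and the relevance vector machine. *J. Mach. Learn. Res.* 1.
17. Yee, C. C. and Atchadé, Y. F. (2015). On the sparse Bayesian learning of linear models. arXiv:1502.03416.
18. Zhang, F. and Gao, C. (2020). Convergence rates of variational posterior distributions. *Ann. Statist.* 48.

## Appendix A: Proofs of Main Theorems

### A.1 The Reduced Objective

For $\chi>0$, let $q_{a,\chi}(\lambda)\propto\lambda^{a-3/2}e^{-\lambda-\chi/(2\lambda)}$. Under this law, define
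$$m=E\lambda,\qquad u=1/E\lambda^{-1},\qquad\rho=\chi/u,\qquad z=(\rho-1)/2 .$$
The family has a strictly monotone likelihood ratio in both $a$ and $\chi$. Hence $m$, $u$ and $E\log\lambda$ are smooth and strictly increasing in each parameter. As $\chi\downarrow0$, we have $m\to(a-\frac12)_+$ and $u\to u_a:=(a-\frac32)_+$.

**Lemma A.1.** *We have $m=a+z$, $\rho\le1+\sqrt{2\chi}$, and*
$$u-a\le z\le u+\sqrt{u/2},\qquad u\ge m-1+\frac{\rho}{2m+\rho}.$$

*Proof.* The variable $t=\log\lambda$ has density proportional to $e^{-V}$, where $V(t)=-(a-\frac12)t+e^t+\frac\chi2e^{-t}$. Integration by parts gives $E[gV']=Eg'$. Taking $g=1$ gives $m=a+z$. Jensen's inequality $u\le m$ then gives $z\ge u-a$.

At $a=0$ the normalizing integral is $\sqrt{2\pi/\chi}\,e^{-\sqrt{2\chi}}$, and differentiating in $\chi$ gives $\rho=1+\sqrt{2\chi}$. Increasing $a$ decreases $\rho$. Thus $\rho\le1+\sqrt{2\chi}=1+\sqrt{2u\rho}$. This implies $\sqrt\rho\le1+\sqrt{2u}$, and hence $\rho\le1+\sqrt{2u}+2u$.

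Taking $g=e^{-t}$ gives $u=m-1+\frac\rho2u^2\operatorname{Var}(\lambda^{-1})$. By Cauchy–Schwarz and $E[V'^2]=EV''=m+\rho/2$,
$$u^{-2}=\operatorname{Cov}(g,V')^2\le\operatorname{Var}(\lambda^{-1})(m+\rho/2).$$
The last claim follows. ∎

In particular, $u$ ranges over $(u_a,\infty)$. Define
$$J(u)=\tfrac12E\log(\lambda/u)+\mathrm{KL}\big(q_{a,\chi}\,\|\,\mathcal G(a,1)\big)\ge0 .$$
Explicitly,
$$J(u)=\log\Gamma(a)-\log\int_0^\infty\lambda^{a-3/2}e^{-\lambda-\chi/(2\lambda)}d\lambda-\frac{\chi}{2u}-\frac12\log u .$$
The terms involving $d\chi/du$ cancel on differentiation, so $J'(u)=z/u$. Lemma A.1 gives
$$1-a/u\le J'(u)\le1+(2u)^{-1/2}.\tag{A.1}$$

Put $K=I+XWX^\top$ and $f_j=w_jx_j^\top K^{-1}x_j$. Under (A1),
$$0\le f_j\le\frac{nw_j}{1+nw_j},\qquad\sum_jf_j=\operatorname{tr}(I-K^{-1})\le n .$$
At a fixed point, $\rho_j=\tau E\beta_j^2/w_j$. The Woodbury identity and (2.1) then give
$$
\begin{gathered}
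\hat\varepsilon=K^{-1}y,\quad \mu=WX^\top\hat\varepsilon,\quad\Sigma_{jj}=\hat\sigma^2w_j(1-f_j),\quad X\Sigma X^\top=\hat\sigma^2(I-K^{-1}),\\
2z_j=\tau\mu_j^2/w_j-f_j,\qquad r_j=b-z_j,\\
N\hat\sigma^2=\|\hat\varepsilon\|^2+\sum_j\mu_j^2/w_j+2d=y^\top K^{-1}y+2d .
\end{gathered}\tag{A.2}
$$
Write $B=b+\frac12$. It follows that
$$\sum_j(z_j)_-\le\frac n2,\qquad a-\tfrac32\le u_j\le a+\frac N2,\qquad b-\frac N2\le r_j\le B.\tag{A.3}$$

The next reduction is of a type familiar from sparse Bayesian learning [10].

**Lemma A.2.** *Under (A1), optima exist. They correspond to the minimizers, over $\mu\in\mathbb R^p$, $u_j>u_a$, $r_j>0$ and $\tau>0$, of*
$$F=\frac\tau2\|y-X\mu\|^2+d\tau-\frac N2\log\tau+P,$$
*where*
$$P=\frac\tau2\sum_j\frac{\mu_j^2}{w_j}+\frac12\log\det K+\sum_j\{J(u_j)+r_j-b\log r_j\}.$$

*Proof.* Updating a factor cannot decrease the ELBO. We may therefore restrict the last three factors to the families in (2.1), indexed by $(u,r,\tau)$. For a given mean $\mu$, the best $q(\beta)$ is then Gaussian with the covariance in (2.1).

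Up to additive constants, we have $E\log\eta_j=\log r_j$ and $E\log\sigma^{-2}=\log\tau$. The divergences of these two factors from their priors are, again up to constants, $r_j-b\log r_j$ and $d\tau-c\log\tau$. Also,
$$-\log\det\Sigma=p\log\tau-\sum_j\log w_j+\log\det K .$$
Substitution shows that the negative ELBO is $F$ plus a constant.

On a sublevel set of $F$, all variables are bounded, and $\tau$ and the $r_j$ stay away from zero. If $u_a=0$, then $uJ'(u)\to-\min(a,\frac12)$ as $u\downarrow0$. So $J(u)\to\infty$, and the $u_j$ also stay away from zero.

If $u_a>0$, then $z\to-\frac12$ as $u\downarrow u_a$, while $f_j$ stays away from one on the sublevel set. Hence
$$u_j\,\partial F/\partial u_j=z(u_j)+\tfrac12(f_j-\tau\mu_j^2/w_j)<0$$
for $u_j$ near $u_a$. In both cases the minimum is attained. ∎

**Lemma A.3.** *Assume (A1) and $r_j\le B$. The following changes can be made by altering only $(\mu_j,u_j,r_j)$.*

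*(a) For any $h\in\mathbb R$ and $\delta>0$, we can replace $\mu_j$ by $\mu_j+h$ while increasing $P$ by at most*
$$\frac{\tau h^2}{2\delta}+\frac12\log(1+n\delta)+B\delta+\sqrt{2B\delta}.$$

*(b) If $\mu_j=0$, we can replace it by $x/\sqrt\tau$ while increasing $P$ by at most*
$$C\min\{\sqrt B\,|x|,\ B\log(2+x^2)\}+\tfrac12\log\{(1+n)(1+x^2)\}+1 .$$

*(c) For $\gamma\in(0,\frac13)$, we can replace $\mu_j$ by $0$ while decreasing $P$ by at least*
$$\sqrt{2(1-2\gamma)r_j\tau}\,|\mu_j|+\gamma u_j-a\log(1/\gamma).$$

*Proof.* (a) Increase $u_j$ by $r_j\delta$, so that $w_j$ increases by $\delta$. Cauchy–Schwarz gives
$$\frac{(\mu_j+h)^2}{w_j+\delta}\le\frac{\mu_j^2}{w_j}+\frac{h^2}{\delta}.$$
The determinant of $K$ is multiplied by $1+\delta x_j^\top K^{-1}x_j\le1+n\delta$. By (A.1), $J$ increases by at most $B\delta+\sqrt{2B\delta}$.

(b) We may assume $x\ne0$. For the first term of the minimum, use (a) with $\delta=|x|/\sqrt{2B}$, together with $\sqrt{2B\delta}\le B\delta+\frac12$.

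For the second term, increase $u_j$ by $r_j$ and then divide $r_j$ by $1+x^2$. The new value of $w_j$ is $(w_j+1)(1+x^2)$, so the quadratic term is at most $\frac12$. Since $f_j\le1$, the determinant grows by a factor of at most $(1+n)(1+x^2)$. The remaining terms increase by at most $B+\sqrt{2B}+b\log(1+x^2)$.

(c) Replace $u_j$ by $\min(u_j,a)$. The determinant does not increase. If $u_j\ge a$, then (A.1) shows that $J$ decreases by at least
$$u_j-a-a\log(u_j/a)\ge(1-\gamma)u_j-a\log(1/\gamma).$$
The right side is negative if $u_j<a$, so it is a valid lower bound in both cases. Finally,
$$\frac{\tau\mu_j^2}{2w_j}+(1-2\gamma)r_jw_j\ge\sqrt{2(1-2\gamma)r_j\tau}\,|\mu_j| .\qquad∎$$

When $\mu=0$, $P$ does not depend on $\tau$. From such a point with all $r_j\le B$, we can set $\tau=\sigma_0^{-2}$ and apply (b) on $S$ to reach $\mu=\beta_0$. Under (A5), this increases $P$ by at most
$$D_n=C\min\{\sqrt B\,\|\beta_0\|_1,\ Bs\log p\}+Cs\log p.\tag{A.4}$$

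### A.2 The Lower Bound

*Proof of Proposition 2.1.* Optimality and Lemma A.3(a) give, for all $h$ and $\delta>0$,
$$0\le-\tau h\,x_j^\top\hat\varepsilon+\frac{\tau h^2}2\Big(n+\frac1\delta\Big)+\frac{n\delta}2+B\delta+\sqrt{2B\delta}.$$
Minimize over $h$ and put $\delta=t/n$. This yields
$$\tau(x_j^\top\hat\varepsilon)^2\le n(1+t)\big(1+\ell+2\sqrt{\ell/t}\big).$$
For $t=\min(\ell,1/\ell)^{1/3}$, the right side is at most $n(1+\ell^{1/3})^3$. ∎

**Lemma A.4.** *Assume (A1)–(A3). Let $k,\kappa,\Delta$ be as in Theorem 3.1, and put $L=\log(p/k)$. With high probability, every $v\in\mathbb R^n$ with*
$$\|X^\top v\|_\infty\le(1-\tfrac25\kappa)\,\sigma_0\sqrt{2nt_0L}$$
*satisfies $\|\sigma_0\varepsilon-v\|^2\ge4\Delta$.*

*Proof.* Note that $L\to\infty$. Let
$$\mathcal H=\{h\in\{0,\pm1\}^p:\ \|h\|_0\le k,\ \|Xh\|^2\le4nk/\kappa\},\qquad Z=\max_{h\in\mathcal H}\varepsilon^\top Xh .$$
The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with larger increment variances has the larger expected maximum. By (A3), it gives
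$$EZ\ge\sqrt{nt_0}\,E\max_{h\in\mathcal H}g^\top h,\qquad g\sim\mathcal N(0,I_p).$$

Let $h^*$ carry the signs of the $k$ largest entries of $g$ in absolute value, and be zero elsewhere. Given $(|g_j|)_j$, these signs are independent and uniform, so the conditional mean of $\|Xh^*\|^2$ is at most $nk$. Thus $h^*\in\mathcal H$ with conditional probability at least $1-\kappa/4$.

Splitting the coordinates into $k$ blocks of size at least $\lfloor p/k\rfloor$ shows that $Eg^\top h^*\ge(1-o(1))k\sqrt{2L}$. Since $0\in\mathcal H$, we obtain
$$EZ\ge(1-\kappa/4-o(1))\,k\sqrt{2nt_0L}.$$
The Gaussian Poincaré inequality gives $\operatorname{Var}Z\le4nk/\kappa$. So, with high probability, $Z\ge(1-\frac3{10}\kappa)k\sqrt{2nt_0L}$. For a maximizing $h$,
$$\|\sigma_0\varepsilon-v\|\sqrt{4nk/\kappa}\ge(\sigma_0\varepsilon-v)^\top Xh\ge\frac\kappa{10}\,\sigma_0k\sqrt{2nt_0L}.$$
Squaring gives the claim. ∎

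*Proof of Theorem 3.1.* Starting from an optimum, set $\mu=0$ and then move to $(\mu,\tau)=(\beta_0,\sigma_0^{-2})$ as in (A.4). The value of $F$ cannot decrease. Using the last line of (A.2), we get
$$N\log(\hat\sigma^2/\sigma_0^2)\le\|\varepsilon\|^2-N+2d/\sigma_0^2+2D_n .$$
By (3.1) and (A4), $D_n=o(n)$ uniformly in $a$ and $b\le b_n$. Hence $\hat\sigma\le\sigma_0(1+o_P(1))$ uniformly.

Since $\ell\le2(1-\kappa)t_0L+1$ and $L\to\infty$, Proposition 2.1 gives
$$\|X^\top\hat\varepsilon\|_\infty\le(1-\kappa/2+o_P(1))\,\sigma_0\sqrt{2nt_0L}.$$
Now $X(\mu-\beta_0)=\sigma_0\varepsilon-\hat\varepsilon$, so Lemma A.4 proves the first claim.

Under $Q$, the component of $X(\beta-\beta_0)$ along $X(\mu-\beta_0)$ has mean at least $2\sqrt\Delta$. By (A.2), its variance is at most $\hat\sigma^2$. Since $\Delta\to\infty$, Chebyshev's inequality proves the second claim. ∎

### A.3 The Upper Bound

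*Proof of Theorem 3.2.* Put $\nu=\sqrt{2b}$ and $\nu_0=\sqrt{2n\log(p/s)}$. Fix $\gamma\in(0,\frac1{10})$ such that $\nu_0\le(1-5\gamma)\nu$. Since $b/n\to\infty$, (A.3) gives $r_j\ge(1-2\gamma)b$ for large $n$. The decrease in Lemma A.3(c) is therefore at least
$$(1-2\gamma)\nu|\mu_j|/\hat\sigma+\gamma u_j-Cs/p.\tag{A.5}$$

*Step 1: design and noise.* For every $g\in\mathbb R^p$,
$$\sqrt{nt_0}\,\|g\|\le\|Xg\|+\sqrt{n/\bar p}\,\|g\|_1.\tag{A.6}$$
This is Maurey's argument, as used in [9]. Draw $\bar p$ independent vectors, each equal to $\|g\|_1\operatorname{sign}(g_j)$ times the $j$th unit vector with probability $|g_j|/\|g\|_1$. Their average $\tilde g$ is $\bar p$-sparse and has mean $g$. Hence
$$nt_0\|g\|^2\le nt_0E\|\tilde g\|^2\le E\|X\tilde g\|^2\le\|Xg\|^2+n\|g\|_1^2/\bar p .$$

Let $R_0^2=\sum_j(|x_j^\top\varepsilon|-\nu_0)_+^2$. Then $ER_0^2\le pn\,e^{-\nu_0^2/(2n)}=ns$, and
$$\varepsilon^\top Xg\le\nu_0\|g\|_1+R_0\|g\| .$$
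Apply (A.6) and note that $R_0/\sqrt{\bar p}=o_P(\nu)$. With high probability, for all $g$,
$$\varepsilon^\top Xg\le(1-4\gamma)\nu\|g\|_1+R\|Xg\|,\qquad R=R_0/\sqrt{nt_0}=O_P(\sqrt s).\tag{A.7}$$

*Step 2: the variance.* We use a scale-free parametrization, as in [15]. Put
$$\alpha=\sigma_0/\hat\sigma,\qquad g=(\mu-\beta_0)/\hat\sigma,\qquad v=\hat\varepsilon/\hat\sigma=\alpha\varepsilon-Xg .$$
Apply Lemma A.3(c) to every coordinate, and then move to $(\beta_0,\sigma_0^{-2})$ as in (A.4). Since $D_n=o(n)$, optimality and (A.5) give
$$\tfrac12\|v\|^2+(1-2\gamma)\nu\|\mu\|_1/\hat\sigma\le N\log\alpha+\tfrac n2+o_P(n).\tag{A.8}$$

Next, $\nu\|g\|_1\le\nu\|\mu\|_1/\hat\sigma+\alpha\,o(n)$ and $\|Xg\|\le\|v\|+\alpha\|\varepsilon\|$. Inserting these bounds and (A.7) into $\alpha\|\varepsilon\|^2=\varepsilon^\top v+\varepsilon^\top Xg$ gives
$$\alpha n(1-o_P(1))\le(\|\varepsilon\|+R)\|v\|+(1-4\gamma)\nu\|\mu\|_1/\hat\sigma .$$
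The first term on the right is at most $\frac12\|v\|^2+\frac n2+o_P(n)$. Combining this with (A.8) yields
$$\alpha(1-o_P(1))-(N/n)\log\alpha\le1+o_P(1).$$
The function $\alpha-\log\alpha$ has its unique minimum, equal to one, at $\alpha=1$. Hence $\alpha\to1$ in probability.

*Step 3: the mean.* Now keep $\tau$ fixed and move $\mu$ to $\beta_0$. Off $S$, use Lemma A.3(c). On $S$, use Lemma A.3(a) with $\delta=|g_j|/\nu$ whenever $g_j\neq0$. For large $n$, each such move costs at most $2\nu|g_j|+\frac12$. Optimality gives
$$\tfrac12\|Xg\|^2-\alpha\varepsilon^\top Xg+(1-2\gamma)\nu\|g_{S^c}\|_1+\gamma\sum_{j\notin S}u_j\le2\nu\|g_S\|_1+Cs .$$
By (A.7) and Step 2, with high probability,
$$\tfrac12\|Xg\|^2+\gamma\nu\|g\|_1+\gamma\sum_{j\notin S}u_j\le3\nu\|g_S\|_1+2R\|Xg\|+Cs .$$
By (A.6),
$$\|g_S\|_1\le\sqrt{s/(nt_0)}\,\|Xg\|+\sqrt{s/(t_0\bar p)}\,\|g\|_1 .$$
The last term can be absorbed on the left because $s/\bar p\to0$. Therefore
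$$\|Xg\|^2+\nu\|g\|_1+\sum_{j\notin S}u_j=O_P(sb/n).$$
One more use of (A.6) gives $n\|g\|^2=O_P(sb/n)$.

*Step 4: the spread.* Since $r_j\ge b/2$, Step 3 gives $\sum_{j\notin S}w_j=O_P(s/n)$. Let $\zeta=(\beta-\mu)/\hat\sigma$. Its covariance under $Q$ is at most $W$, so
$$nE_Q\|\zeta_{S^c}\|^2+E_Q\|X\zeta_{S^c}\|^2\le2n\sum_{j\notin S}w_j=O_P(s).$$
Also,
$$E_Q\|X\zeta\|^2=\sum_jf_j\le s+n\sum_{j\notin S}w_j=O_P(s).$$
Finally, (A3) gives $nt_0\|\zeta_S\|^2\le2\|X\zeta\|^2+2\|X\zeta_{S^c}\|^2$. Together with Steps 2 and 3, these bounds prove the theorem. ∎

### A.4 No Deterministic Choice Covers All Signals

*Proof of Theorem 3.3.* Take $k=\lfloor\bar p/2\rfloor$ and $\kappa=\frac12$. For each $n$ we choose $\beta_0$ according to three cases. The bounds are uniform within each case.

*Case 1: $b\le N$.* Take $\beta_0=0$. The last identity in (A.2) gives $N\hat\sigma^2\le\sigma_0^2\|\varepsilon\|^2+2d$, so $\hat\sigma=O_P(1)$. By Proposition 2.1, $\|X^\top\hat\varepsilon\|_\infty=O_P(\sqrt n)$. Lemma A.4 now applies, because $L\to\infty$.

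*Case 2: $a\ge b>N$.* Again take $\beta_0=0$, so that $\hat\sigma=O_P(1)$. By (A.3), $w_j\ge\frac12$ for large $n$. Then (A.2) gives
$$(x_j^\top\hat\varepsilon)^2=\mu_j^2/w_j^2\le2N\hat\sigma^2,$$
and Lemma A.4 applies as before.

*Case 3: $b>N$ and $a<b$.* By (A.3), $w_j\le3$, so $K$ has operator norm at most $1+3np$. Take $\beta_0=(p^3,0,\dots,0)^\top$. Then
$$\|X(\mu-\beta_0)\|\ge\|K^{-1}y\|-\sigma_0\|\varepsilon\|\ge\frac{p^3\sqrt{nt_0}}{1+3np}-2\sigma_0\|\varepsilon\| .$$
With high probability, the square of the right side exceeds $p$, and $p\ge\bar p\log(p/\bar p)$. ∎

### A.5 Variational EM

Since $m=a+z$ increases with $\chi$, we can index $q_{a,\chi}$ by $(a,z)$, where $z>-\min(a,\frac12)$. Let $T(a,z)=E\log\lambda$. This function is jointly continuous and increasing in $z$. By Jensen's inequality, $T\ge\log u$.

**Lemma A.5.** *There are absolute constants $A\ge2$, $C>0$ and $\gamma_0\in(0,\frac12)$ such that:*

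*(i) if $a\ge A$, then $T(a,z)-\psi(a)\ge1/(24a^2)-Cz_-/a$;*

*(ii) if $a\le A$ and $z\ge-\gamma_0a$, then $T(a,z)-\psi(a)\ge\gamma_0/a$.*

*Proof.* (i) Let $q=q_{a,\chi}$, and let $q'$ be the law of $mu/\lambda$ under $q$. The two laws have the same values of $E\lambda$ and $E\lambda^{-1}$. Their log density ratio is $(2a-1)\log\lambda$ plus a linear combination of $1$, $\lambda$ and $\lambda^{-1}$. Hence
$$0\le\int(q-q')\log(q/q')=(2a-1)\{2T-\log(mu)\},$$
and so $T\ge\frac12\log(mu)$.

By monotonicity it suffices to treat $-\frac12<z\le0$. Lemma A.1 gives $m=a-|z|$ and $u\ge a-1+(2a+1)^{-1}-2|z|$. For large $a$, it follows that
$$T\ge\frac12\log\Big\{a\Big(a-1+\frac1{2a+1}\Big)\Big\}-\frac{C|z|}a=\log a-\frac1{2a}+O(a^{-3})-\frac{C|z|}a .$$
Comparison with $\psi(a)=\log a-\frac1{2a}-\frac1{12a^2}+O(a^{-4})$ proves (i).

(ii) First let $a\le\frac14$ and $z\ge-a/2$, so that $m\ge a/2$. If $\chi\le1$, monotonicity in $a$ gives
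$$m\le\Gamma(3/4)\Big/\int_\chi^{2\chi}\lambda^{-5/4}e^{-5/2}\,d\lambda\le C\chi^{1/4}.$$
Thus $\chi\ge a^4/C$ in all cases, and $u\ge\chi/(1+\sqrt{2\chi})\ge a^4/C$. So $T\ge4\log a-C$. Since $\psi(a)=\psi(a+1)-1/a$, there is $a_0>0$ such that $T-\psi(a)\ge1/(2a)$ for all $a\le a_0$.

Next we show that $T(a,0)>\psi(a)$ for every $a>0$. At $z=0$, the density $q$ has the same mean as the $\mathcal G(a,1)$ density $\pi$. The function
$$\log(q/\pi)=\text{const}-\tfrac12\log\lambda-\chi/(2\lambda)$$
is unimodal and tends to $-\infty$ at both ends. So $q-\pi$ has sign pattern $-,+,-$. Let $l$ be the affine function that agrees with $\log\lambda$ at the two crossing points. Then $\log\lambda-l(\lambda)$ has the same sign pattern, and
$$T(a,0)-\psi(a)=\int\{\log\lambda-l(\lambda)\}(q-\pi)\,d\lambda>0 .$$
Continuity and compactness now give (ii) on $[a_0,A]$, for a small enough $\gamma_0$. ∎

*Proof of Theorem 4.1.* (i) Since $\psi$ is increasing, we must show that
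$$\Psi:=\frac1p\sum_jT(a,z_j)-\psi(a)>0 .$$
If $a\ge A$, Lemma A.5(i) and (A.3) give
$$\Psi\ge\frac1{24a^2}-\frac{Cn}{2pa}.$$
This is positive for $a\le c_0p/n$ when $c_0$ is small.

Suppose now that $a\le A$. By (A.3), at most $n/(2\gamma_0a)$ indices have $z_j<-\gamma_0a$. For each such index, (A.2) gives $nw_j\ge f_j>2\gamma_0a$ and $r_j>\gamma_0a$. Hence $u_j\ge2\gamma_0^2a^2/n$, and
$$T(a,z_j)-\psi(a)\ge2\log a-\psi(a)-\log n-C\ge\frac{\gamma_0}a-\log n-C .$$
Lemma A.5(ii) applies to all other indices. Therefore
$$\Psi\ge\frac1a\Big\{\gamma_0-\frac{n(\log n+C)}{2\gamma_0p}\Big\},$$
which is positive when $C_0$ is large.

(ii) Enlarge $C_0$ so that $a\ge3$ and $p\ge2n$. Then (A.3) gives $w_j\ge a/(2b+1)$, and (A.2) gives
$$\operatorname{tr}\Sigma\ge\hat\sigma^2\,\frac{pa}{2(2b+1)} .$$
If $b\le N$, the bound $\hat\sigma^2\ge2d/N$ yields $\operatorname{tr}\Sigma\ge c_1p^2/n^3$.

If $b>N$, then $w_j\le(2a+N)/b$ by (A.3). Hence
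$$\|\mu\|^2\le N\hat\sigma^2\max_jw_j\le\vartheta\operatorname{tr}\Sigma,\qquad\vartheta=C_1(n/p+n^3/p^2).$$
By the triangle and Cauchy–Schwarz inequalities,
$$\|\beta_0\|^2\le\big(\|\mu-\beta_0\|+\sqrt{\vartheta\operatorname{tr}\Sigma}\big)^2\le(1+\vartheta)\big(\|\mu-\beta_0\|^2+\operatorname{tr}\Sigma\big).$$
Since $E_Q\|\beta-\beta_0\|^2=\|\mu-\beta_0\|^2+\operatorname{tr}\Sigma$, the result follows in both cases. ∎
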